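\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\bxb}{\bar{\boldsymbol{x}}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\Xb}{\boldsymbol{X}}
\newcommand{\Yb}{\boldsymbol{Y}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ks}{\mathsf{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Error Exponents Beyond the Csisz\'ar--K\"orner Bound for Sparse Sources with Side Information}
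\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive an achievable error exponent for fixed-rate coding of a finite memoryless source with decoder side information and a memoryless, possibly mismatched, decoding metric. It is never smaller than the dual-domain exponent of Dabirnia, Joudeh and Guill\'en i F\`abregas, which equals the Csisz\'ar--K\"orner exponent. If two source letters have a pairwise error exponent that is finite and at least $5$ nats, the new exponent is strictly larger on an open set of rates and strongly biased source distributions. This covers binary sources observed through a binary symmetric channel with crossover probability in $(0,1/600]$, under optimal decoding, where multi-letter expurgation gains nothing. For binary sources in a sparse, low-noise asymptotic regime, we determine to leading order how far the Csisz\'ar--K\"orner exponent lies below the reliability function, and show that the new exponent removes all but a vanishing fraction of this deficit. For binary symmetric side information, in part of that regime, a converse shows that the next term of the new exponent is optimal too.
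\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent pairs with law $P_{XY}=P_X\times W$ on a finite set $\Xc\times\Yc$, where $W=P_{Y|X}$. A code of rate $R$ is a map $\phi$ from $\Xc^n$ to at most $e^{nR}$ bins. The decoder must recover $\Xb=(X_1,\dots,X_n)$ from $\phi(\Xb)$ and $\Yb=(Y_1,\dots,Y_n)$ \cite{SW}. If $p_e^\star(n,R)$ is the least error probability over all codes and decoders, the reliability function is
\begin{equation}
E^\star(R)=\limsup_{n\to\infty}-\frac1n\log p_e^\star(n,R).
\end{equation}
Gallager \cite{Gal79} bounded it below by a random-coding exponent and above by a sphere-packing exponent. The two agree from $H(X|Y)$ up to a critical rate. This paper concerns higher rates, where $E^\star(R)$ is in general unknown.

\subsection{Expurgated exponent}

In 1981, Csisz\'ar and K\"orner \cite{CK} improved the random-coding exponent at high rates by splitting each type class into bins of Gilbert--Varshamov quality. Ahlswede and Dueck \cite{AD} reached the same exponent by covering each type class with permuted copies of a channel code; see \cite{Chen} for an account of this correspondence. Kelly and Wagner \cite{KW} strengthened an exponent of Oohama and Han \cite{OH}, and exceeded the Csisz\'ar--K\"orner exponent for certain sources in which some letters can never be confused.

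For a binary source with two confusable letters and optimal decoding, we know of no earlier improvement. Longer superletters do not help, as Proposition~\ref{pr:ceiling} shows. Improvements of the binary Gilbert--Varshamov bound by polynomial factors \cite{JV,YZ} do not change exponents.

Algebraic-geometry codes do beat the Gilbert--Varshamov bound exponentially over large alphabets \cite{TVZ}, and their spectra and error probabilities were studied in \cite{Vla,KTV}. The work closest to ours is that of Ericson and Zinoviev \cite{EZ,ZE}. They concatenated such codes with the binary words of weight one, and exceeded the Gilbert bound for constant-weight codes of small relative weight. Their result concerns minimum distance. To improve a source coding exponent at finite noise, one must also control the number of near neighbors, and do so for every type that can dominate the error probability.

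\subsection{Mismatched Decoding}

We allow any metric $q(\xb,\yb)=\prod_iq(x_i,y_i)$ with $q\ge0$, and assume throughout that $q(x,y)>0$ whenever $W(y|x)>0$. The decoder selects the sequence of largest metric in the announced bin, and ties count as errors. The reliability function under this decoder is denoted by $E_q^\star(R)$, so that $E_q^\star\le E^\star$. For $s\ge0$, with $0^0=1$, put
\begin{equation}
K_s(x,\bar x)=\sum_{y:W(y|x)>0}W(y|x)\Big(\frac{q(\bar x,y)}{q(x,y)}\Big)^s .
\end{equation}
We extend $K_s$ multiplicatively to strings. Note that $K_s(x,x)=1$.

The main result of Dabirnia, Joudeh and Guill\'en i F\`abregas \cite[Th.~2]{DJG} is the achievability of $E^{\rm tt}_q=\max\{E^{\rm tt}_{q,\rm r},E^{\rm tt}_{q,\rm ex}\}$, where
\begin{align}
E^{\rm tt}_{q,\rm r}(R)&=\sup_{\rho\in[0,1],\,s\ge0,\,a}\rho R-\log\sum_{x,y}P_{XY}(x,y)\bigg(\sum_{\bar x}e^{a(\bar x)-a(x)}\Big(\frac{q(\bar x,y)}{q(x,y)}\Big)^s\bigg)^{\rho},\label{eq:ttr}\\
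E^{\rm tt}_{q,\rm ex}(R)&=\sup_{\rho\ge1,\,s\ge0,\,a}\rho R-\log\sum_{x}P_X(x)\bigg(\sum_{\bar x}e^{a(\bar x)-a(x)}K_s(x,\bar x)^{1/\rho}\bigg)^{\rho}.\label{eq:ttex}
\end{align}
Here $a$ ranges over real functions on $\Xc$, and we have rescaled it by $\rho$ in \eqref{eq:ttex}. They also show that $E^{\rm tt}_q$ is the Csisz\'ar--K\"orner exponent and that it dominates their exponent for standard binning.

For some mismatched metrics, multi-user constructions \cite{SMG} recover part of the loss caused by the metric. We do not compare with these. The gain found here is present even for $q=W$.

\subsection{Contribution}

\begin{itemize}
\item Theorem~\ref{th:main} gives an achievable exponent $E^{\rm ag}_q\ge E^{\rm tt}_q$ for every source and metric as above. It is a minimum over source types, with a dual-domain bound for each type.

\item Theorem~\ref{th:strict} shows that the inequality is strict, on an open set of rates and biased source distributions, whenever two letters have a pairwise exponent $\Delta\in[5,\infty)$. On this set $E^{\rm ag}_q$ also exceeds the multi-letter expurgated exponents and, for $q=W$, the exponents of \cite{OH,KW}.

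\item Theorems~\ref{th:sparse} and~\ref{th:bsc} treat binary sources in the sparse regime of Definition~\ref{def:sparse}. The first finds $E_q^\star-E_q^{\rm tt}$ up to a factor $1+o(1)$ and shows that $E_q^\star-E^{\rm ag}_q$ is of smaller order. The second finds one more term of $E^\star$ for the binary symmetric channel (BSC), under an extra condition on the source bias.
\end{itemize}

The construction combines the concatenation of \cite{EZ,ZE}, Vl\u{a}du\c{t}'s averaging over divisor classes \cite{Vla}, the covering of \cite{AD}, and Gallager's expurgation \cite{Gal65} as adapted in \cite{DJG}. The comparison with multi-letter bounds adapts Jelinek's semidefiniteness argument \cite{Jel}. The converse for the BSC uses Johnson's counting argument \cite{Joh} within the distance-distribution approach of \cite{BM}.

\subsection{Notation}

Logarithms are natural, $h$ is the binary entropy, and $d_H$ is the Hamming distance. For numbers $\omega,\pi\in[0,1]$, $D(\omega\|\pi)$ is the binary divergence. We use the standard estimates for type classes, and the identity
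\begin{equation}
\min_Q\Big\{D(Q\|P)-\sum_xQ(x)\log f(x)\Big\}=-\log\sum_xP(x)f(x),\qquad f>0.\label{eq:gibbs}
\end{equation}
An exponent $E$ is achievable if some codes of rate $R$ satisfy $\liminf_n-\frac1n\log p_e\ge E$. The symbol $\ell$ always denotes the square of a prime, and
\[
\gamma_\ell=\frac1{\sqrt\ell-1},\qquad \Gamma_\ell=\gamma_\ell\log\ell .
\]

\section{Main Results}

We first state the general exponent, then compare it with earlier ones, and finally examine its optimality for sparse binary sources. The codes are built in Section~\ref{sec:method}. The remaining proofs are in Sections~\ref{sec:p1}--\ref{sec:p5}.

\subsection{Algebraic Type-by-Type Coding}

Within a type class, we single out the sequences formed by about $\nu n$ blocks of length $m$, with block frequencies $\mu$, followed by a fixed suffix. Each block is treated as an element of $\FF_\ell$.

\begin{definition}
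A \emph{template} for a distribution $Q$ on $\Xc$ is a tuple $(m,\mu,\nu,\ell)$, where $\mu$ is a distribution on $\Xc^m$ whose support $\Uc$ has at most $\ell$ elements, $\nu>0$, and
\begin{equation}
\nu\sum_{u\in\Uc}\mu(u)\,n_x(u)\le Q(x)\quad\text{for all }x\in\Xc.\label{eq:adm}
\end{equation}
Here $n_x(u)$ counts the occurrences of $x$ in $u$.
\end{definition}

Given a template and parameters $\rho\ge1$, $s\ge0$, $\lambda\ge0$ and $a:\Uc\to\mathbb R$, let
\begin{align}
R'&=R-H(Q)+\nu H(\mu),\\
S(u)&=\sum_{\bar u\in\Uc}e^{a(\bar u)-a(u)+\lambda\ind[\bar u\ne u]}K_s(u,\bar u)^{1/\rho},\\
J&=\rho\bigg[R'+\lambda\Big(\frac{R'}{\log\ell}-\nu\gamma_\ell\Big)-\nu\sum_{u\in\Uc}\mu(u)\log S(u)\bigg].\label{eq:J}
\end{align}
Let $F(Q,R)\in[0,\infty]$ be the supremum of $\max\{J,0\}$ over all templates for $Q$ and all parameters.

\begin{theorem}\label{th:main}
For every $P_{XY}$, every metric $q$ as above and every $R>0$, the exponent $E^{\rm ag}_q(R)=\max\{E^{\rm tt}_{q,\rm r}(R),E^{\rm ag}_{q,\rm ex}(R)\}$ is achievable with metric $q$, where
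\begin{equation}
E^{\rm ag}_{q,\rm ex}(R)=\min_Q\big\{D(Q\|P_X)+F(Q,R)\big\}.\label{eq:ag}
\end{equation}
Moreover, $E^{\rm ag}_{q,\rm ex}(R)\ge E^{\rm tt}_{q,\rm ex}(R)$.
\end{theorem}
\begin{proof}
Lemma~\ref{le:hash} bins the sequences that follow a template, and Lemma~\ref{le:cover} extends the code to the whole type class. The resulting bound is evaluated in Section~\ref{sec:p1}.
\end{proof}

The parameter $\lambda$ is a multiplier for a minimum distance guaranteed inside each bin. When $\lambda=0$, the field plays no role, and $J$ is the dual form of an $m$-letter constant-composition expurgated bound at channel rate $H(Q)-R$. We call \eqref{eq:ag}, with $F$ restricted to $\lambda=0$, the \emph{multi-letter expurgated exponent}.

\subsection{Special case: two source letters}

Fix two letters of $\Xc$, labelled $0$ and $1$. Their \emph{pairwise exponent} is
\begin{equation}
\Delta=-\log\inf_{s\ge0}K_s(0,1)K_s(1,0)\in[0,\infty].
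\end{equation}
For $q=W$, the Cauchy--Schwarz inequality shows that $s=\frac12$ is optimal, so $\Delta$ is twice the Bhattacharyya distance. For a BSC with crossover probability $\epsilon<\frac12$, this gives $\Delta=-\log(4\epsilon(1-\epsilon))$.

Let $Q_\omega$ put mass $\omega$ on $1$ and $1-\omega$ on $0$. For $0<\tau<\min\{\omega,1-\omega\}$, define
\begin{equation}
\Psi(\omega,\tau)=\omega h\Big(\frac\tau\omega\Big)+(1-\omega)h\Big(\frac\tau{1-\omega}\Big),\qquad U(\omega,\tau)=D(Q_\omega\|P_X)+\tau\Delta .
\end{equation}
The quantity $U$ is a common upper bound on the earlier exponents.

\begin{proposition}\label{pr:ceiling}
If $\Delta<\infty$ and $\Psi(\omega,\tau)\ge R$, then each of the following is at most $U(\omega,\tau)$:
\begin{enumerate}
\item the exponent $E^{\rm tt}_q(R)$;
\item the multi-letter expurgated exponent;
\item for $q=W$, the exponents of Oohama--Han and Kelly--Wagner.
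\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{sec:p2}.
\end{proof}

\begin{theorem}[Strict improvement]\label{th:strict}
Fix $W$ and $q$, and suppose that two letters satisfy $5\le\Delta<\infty$. Let $\omega=1/529$ and $\tau=8\omega/9$. There is a nonempty open set of pairs $(P_X,R)$, with $P_X$ of full support, on which $\Psi(\omega,\tau)\ge R$ and
\[
E^{\rm ag}_q(R)>U(\omega,\tau).
\]
On this set, $E^{\rm ag}_q(R)$ strictly exceeds every exponent in Proposition~\ref{pr:ceiling}.
\end{theorem}
\begin{proof}
We choose a source for which $Q_\omega$ is the only type that dominates \eqref{eq:ttex}, and improve the bound for that type. The details are in Section~\ref{sec:p3}.
\end{proof}

The hypothesis holds for $q=W$ and every BSC with $0<\epsilon\le1/600$. Thus the Csisz\'ar--K\"orner exponent can differ from the reliability function even for a strictly positive distribution on $\{0,1\}^2$.

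\subsection{Sparse binary sources}

Now let $\Xc=\{0,1\}$, $\pi=P_X(1)$ and $\Delta<\infty$. Write $R=h(w)$ and assume $0<\pi<w<\frac12$. Define
\begin{equation}
\Lambda=\log\frac{1-w}w,\quad \theta=\frac{\pi(1-w)}{(1-\pi)w},\quad \varrho=\frac{\Delta-\log\theta}{\Lambda},\quad \xi=\theta^{1/\varrho},\quad \bar E=D(w\|\pi)+w\Delta .\label{eq:par}
\end{equation}

\begin{proposition}\label{pr:closed}
In this setting, suppose that $\varrho\ge1$. Then
\begin{equation}
\bar E-w\big((1+\xi)^\varrho-1\big)\le E^{\rm tt}_q(R)\le E_q^\star(R)\le\bar E,\label{eq:c1}
\end{equation}
and $E^\star(R)\le\bar E$ if $q=W$. If in addition $\ell w\le1$ and $\varrho\log(1+\xi)\le\ell w-1-\log(\ell w)$, then
\begin{equation}
E^{\rm ag}_q(R)\ge\bar E-(1+\varrho)w\big(e^{c/(1+\varrho)}-1\big),\qquad c=(\varrho-1)\Gamma_\ell+e^\Delta\ell^{-\varrho}.\label{eq:c2}
\end{equation}
\end{proposition}
\begin{proof}
See Section~\ref{sec:p4}.
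\end{proof}

\begin{definition}\label{def:sparse}
A family of binary sources and metrics, indexed by $w\downarrow0$ and coded at rate $R=h(w)$, is in the \emph{sparse regime} $(\alpha,\beta)$ if
\[
\pi=w^{1+\alpha+o(1)},\qquad \Delta=(\beta+o(1))\log\frac1w,\qquad 0<\alpha<\beta,\qquad \alpha+\beta>1 .
\]
The limit $w\downarrow0$ is taken after the limit $n\to\infty$.
\end{definition}

\begin{theorem}\label{th:sparse}
In the sparse regime $(\alpha,\beta)$,
\begin{align}
E_q^\star(R)-E^{\rm tt}_q(R)&=(1+o(1))\,\varrho w\xi=w^{1+\frac\alpha{\alpha+\beta}+o(1)},\\
E_q^\star(R)-E^{\rm ag}_q(R)&=O\big(\pi+w^{3/2}\Lambda\big)=o(w\xi).
\end{align}
In particular, $(E^{\rm ag}_q-E^{\rm tt}_q)/(E^\star_q-E^{\rm tt}_q)\to1$. For $q=W$, the same holds with $E^\star$ in place of $E_q^\star$.
\end{theorem}
\begin{proof}
We expand the bounds of Propositions~\ref{pr:ceiling} and~\ref{pr:closed} in Section~\ref{sec:p4}.
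\end{proof}

\begin{theorem}\label{th:bsc}
In the sparse regime $(\alpha,\beta)$, suppose that $\alpha<\frac12$, that $W$ is a BSC and that $q=W$. Then
\begin{equation}
E^\star(R)=D(w\|\pi)+w\Delta-(1+o(1))\,\pi,
\end{equation}
and $E^{\rm ag}_q(R)$ has the same expansion.
\end{theorem}
\begin{proof}
Achievability comes from \eqref{eq:c2}. The converse shows that every code has many nearly disjoint error events; see Section~\ref{sec:p5}.
\end{proof}

\begin{corollary}
Let $Y=X\oplus Z$, where $X$ and $Z$ are independent Bernoulli$(\epsilon)$ variables, and let $q=W$. Fix $\kappa\in(0,1)$ and put $R=h(\epsilon^\kappa)$. Then $E^{\rm ag}_q(R)>E^{\rm tt}_q(R)$ for all small $\epsilon$, and $(E^{\rm ag}_q-E^{\rm tt}_q)/(E^\star-E^{\rm tt}_q)\to1$ as $\epsilon\downarrow0$. If $\kappa>\frac23$, then $E^\star(R)-E^{\rm ag}_q(R)=o(\epsilon)$.
\end{corollary}
\begin{proof}
This is the sparse regime with $\alpha=1/\kappa-1$ and $\beta=1/\kappa$.
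\end{proof}

\subsection{Numerical example}

Take the source of the corollary with $\epsilon=10^{-7}$, and let $w=10^{-5}$. Then $\Delta\approx14.7318$, $\varrho\approx1.6796$, $\xi\approx0.0645$ and $R\approx12.5129\,w$. Proposition~\ref{pr:ceiling} applies with $\omega=1.047w$ and $\tau=0.978w$, for which $\Psi\approx12.5137\,w$. Proposition~\ref{pr:closed} applies with $\ell=241^2$. The two sides of its condition are about $0.105$ and $0.124$, and $c\approx0.0560$. We obtain
\[
E^{\rm tt}_q(R)\le18.241\,w<18.290\,w\le E^{\rm ag}_q(R)\le E^\star(R)\le18.347\,w .
\]
The certified gain is about $0.27\%$ of the exponent. It is at least $46\%$ of what any code could gain.

\section{Expurgation method}\label{sec:method}

We change the method of \cite{DJG} in two places. Independent binning is replaced by a binning with essentially the same collision probability, under which nearby sequences never collide. Repeated halving is replaced by a covering step, because the new binning may apply to only an exponentially small part of a type class.

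\subsection{Binning with Algebraic Curves}

We use the following classical facts. Curves are smooth, projective and absolutely irreducible.
\begin{itemize}
\item For distinct primes $p$ and $r$, the modular curve $X_0(r)$ over $\FF_{p^2}$ has genus at most $(r+1)/12$ and at least $(p-1)(r+1)/12$ rational points \cite{TVZ}, \cite[Part~4]{TV}.

\item On a curve of genus $g$ over $\FF_\ell$, Riemann--Roch spaces satisfy $\dim\mathcal L(G)\ge\deg G+1-g$. For $|t|<1/\ell$, the generating function of effective divisors by degree is
\[
Z(t)=\prod_{P}\frac1{1-t^{\deg P}}=\frac{L(t)}{(1-t)(1-\ell t)},\qquad L(t)=\prod_{i=1}^{2g}(1-z_it),\quad|z_i|=\sqrt\ell,
\]
where $P$ runs over the places. There are $L(1)=\ell^gL(1/\ell)$ divisor classes of each degree. Each class has a representative whose support avoids any given finite set of places \cite[Chs.~1 and~5]{Sti}.
\end{itemize}

Fix $\ell=p^2$ and $N\ge2$. Let $r\ne p$ be the least prime with $(p-1)(r+1)/12\ge N$. Then $X_0(r)$ has distinct rational points $P_1,\dots,P_N$. By the prime number theorem, its genus $g=g_N$ is at most $\gamma_\ell N+o(N)$.

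Given an integer $k\ge0$, put $d=k-g$. We construct a random map $\Phi$ from $\FF_\ell^N$ to at most $\ell^k$ bins. If $d\le0$, we assign the $\ell^k$ bins independently and uniformly. If $d>N$, we take $\Phi$ injective.

Suppose that $1\le d\le N$. Choose a divisor class of degree $N-d$ uniformly, and let $G$ be a fixed representative of it that avoids the $P_i$. Independently choose $v_1,\dots,v_N$ uniformly in $\FF_\ell\setminus\{0\}$, and set
\[
C=\big\{(v_1f(P_1),\dots,v_Nf(P_N)):f\in\mathcal L(G)\big\},\qquad\Phi(\ub)=\ub+C .
\]
For nonzero $f\in\mathcal L(G)$, the divisor $\operatorname{div}f+G$ is effective of degree $N-d$, and contains $P_i$ exactly when $f(P_i)=0$. Hence evaluation is injective and $C$ has minimum distance at least $d$. Also $\dim C\ge N-k+1$, so there are at most $\ell^k$ cosets.

Let $\eb\in\FF_\ell^N$ have weight $j\ge d$. Let $A_{\eb}$ count the effective divisors of degree $N-d$ that contain $P_i$ exactly when $e_i=0$. Each effective divisor of this degree arises from $\ell-1$ pairs $(G,f)$. A function with the right zeros is scaled to $\eb$ with probability $(\ell-1)^{-j}$. Therefore
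\begin{equation}
\PP[\eb\in C]\le(\ell-1)^{1-j}A_{\eb}/L(1).\label{eq:coll}
\end{equation}
In the Euler product, requiring $P_i$ multiplies $Z(t)$ by $t$, and excluding it multiplies $Z(t)$ by $1-t$. Thus $A_{\eb}$ is the coefficient of $t^{N-d}$ in $t^{N-j}(1-t)^jZ(t)$. This series has nonnegative coefficients, so
\[
A_{\eb}\le t^{d-j}(1-t)^jZ(t),\qquad0<t<1/\ell .
\]
Take $t=(1-1/N)/\ell$. Since $0\le j-d\le N-1$ and $j\le N$,
\[
t^{d-j}\le e\,\ell^{j-d},\qquad(1-t)^j\le e\,(1-1/\ell)^j,\qquad Z(t)\le2NL(t).
\]
Furthermore $|1-z_it|\le(1+1/N)|1-z_i/\ell|$, which gives $L(t)\le e^{2g/N}\ell^{-g}L(1)$. Substitution in \eqref{eq:coll} yields
\[
\PP[\eb\in C]\le2(\ell-1)e^{2+2g/N}N\ell^{-k}.
\]
Since $g_N/N$ is bounded, the three cases together establish the next lemma.

\begin{lemma}\label{le:hash}
For each $\ell$ there are a constant $c_\ell$ and integers $g_N\le\gamma_\ell N+o(N)$ with the following property. For all $N\ge2$ and $k\ge0$, some random map $\Phi$ from $\FF_\ell^N$ to at most $\ell^k$ bins satisfies
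\[
\PP[\Phi(\ub)=\Phi(\bar\ub)]\le c_\ell N\ell^{-k}\,\ind[d_H(\ub,\bar\ub)\ge k-g_N]\qquad\text{for all }\ub\ne\bar\ub .
\]
\end{lemma}

\subsection{Expurgation and Covering}

Let $\Tc$ be a type class, $\Ac$ a nonempty subset of it, and $\Phi$ a random map from $\Ac$ to at most $M'$ bins. Write $p_e(\xb,\Phi)$ for the error probability given $\Xb=\xb$ when only sequences of $\Ac$ compete. Suppose that, for some $\rho\ge1$ and $b>0$,
\begin{equation}
\EE\big[p_e(\xb,\Phi)^{1/\rho}\big]\le b\quad\text{for all }\xb\in\Ac.\label{eq:moment}
\end{equation}
By Markov's inequality, each $\xb$ satisfies $p_e(\xb,\Phi)\le(2b)^\rho$ with probability at least $\frac12$. So for some realization $\phi$, this bound holds on a set $\Ac'$ with $|\Ac'|\ge|\Ac|/2$.

Draw $I=\lceil2|\Tc|(1+\log|\Tc|)/|\Ac|\rceil$ independent uniform coordinate permutations $\Pi_1,\dots,\Pi_I$. A given $\xb\in\Tc$ lies in none of the sets $\Pi_i\Ac'$ with probability at most $e^{-I|\Ac'|/|\Tc|}<1/|\Tc|$. Hence some choice of permutations covers $\Tc$.

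Encode $\xb$ by the least $i$ with $\xb\in\Pi_i\Ac'$, together with $\phi(\Pi_i^{-1}\xb)$. Each new bin is a permuted subset of an old one. Permuting coordinates preserves error probabilities, because $W$ and $q$ are memoryless. Deleting competitors cannot increase them. We have shown the following.

\begin{lemma}\label{le:cover}
Under \eqref{eq:moment}, there is a code for $\Tc$ with at most $IM'$ bins in which every sequence has conditional error probability at most $(2b)^\rho$.
\end{lemma}

\section{Conclusions}

The Csisz\'ar--K\"orner exponent is not always optimal for binary sources with binary symmetric side information. In the sparse regime, algebraic binning recovers asymptotically all of its deficit. We have proved a strict gain only for strongly biased sources with reliable side information, and in the sparse regime the gain is of lower order than the exponent itself. The threshold $\Delta\ge5$ has not been optimized. We claim no improvement for the uniform binary source.

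\section{Proof of Theorem~\ref{th:main}}\label{sec:p1}

We begin with a continuity property. Suppose that $(m,\mu,\nu,\ell)$ is a template for $Q$ and that $Q_n\to Q$. For large $n$, it becomes a template for $Q_n$ when $\nu$ is replaced by
\begin{equation}
\nu_n=\nu\min_{x:Q(x)>0}\frac{Q_n(x)}{Q(x)},\label{eq:nun}
\end{equation}
and $\nu_n\to\nu$. Since $J$ is continuous in $(Q,R,\nu)$, the function $F$ is lower semicontinuous in $(Q,R)$. Divergence is jointly lower semicontinuous and the simplex is compact. Hence the minimum in \eqref{eq:ag} is attained, and it is lower semicontinuous in $(P_X,R)$.

Next take $m=1$, $\mu=Q$, $\nu=1$ and $\lambda=0$, so that $R'=R$. Extending the sum in $S$ to all of $\Xc$ can only lower $J$. Identity \eqref{eq:gibbs} then gives $E^{\rm ag}_{q,\rm ex}\ge E^{\rm tt}_{q,\rm ex}$.

The exponent $E^{\rm tt}_{q,\rm r}$ is achievable by \cite[Th.~2]{DJG}, so it remains to achieve \eqref{eq:ag}. Give each type its own set of $M_n=\lfloor e^{nR}/(n+1)^{|\Xc|}\rfloor$ bins. Let $\varepsilon_n(Q_n)$ be the least maximal conditional error probability of such a code for the type $Q_n$. Using the best code for each type gives
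\[
p_e\le(n+1)^{|\Xc|}\max_{Q_n}e^{-nD(Q_n\|P_X)}\varepsilon_n(Q_n).
\]
By compactness and lower semicontinuity of divergence, it suffices to prove that
\begin{equation}
\liminf-\frac1n\log\varepsilon_n(Q_n)\ge J\label{eq:goal}
\end{equation}
along any subsequence on which $Q_n\to Q$, for any template for $Q$ and any parameters with $J>0$. Since $S(u)\ge1$, the condition $J>0$ forces $R'>0$.

Let $\Tc$ be the type class of $Q_n$. With $\nu_n$ from \eqref{eq:nun}, put $N_u=\lfloor n\nu_n\mu(u)\rfloor$ and $N=\sum_uN_u$. A concatenation containing $N_u$ copies of each $u\in\Uc$ uses the letter $x$ at most $nQ_n(x)$ times. One fixed suffix therefore completes every such concatenation to a member of $\Tc$. Let $\Ac$ be the set of sequences so obtained. Then
\[
\log|\Ac|=n\nu H(\mu)+o(n),\qquad\log|\Tc|=nH(Q)+o(n).
\]
Let $k$ be the largest integer with $I\ell^k\le M_n$, where $I$ is as in Lemma~\ref{le:cover}. Then $k\log\ell=nR'+o(n)$, so $k\ge0$ for large $n$.

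Embed $\Uc$ in $\FF_\ell$, identify $\xb\in\Ac$ with its block sequence $\ub\in\FF_\ell^N$, and bin it by the map of Lemma~\ref{le:hash}. The union and Chernoff bounds give
\[
p_e(\xb,\Phi)\le\sum_{\bar\ub\in\Ac\setminus\{\ub\}}\ind[\Phi(\bar\ub)=\Phi(\ub)]\prod_{i=1}^NK_s(u_i,\bar u_i).
\]
Raise this to the power $1/\rho$, use subadditivity, and take expectations. Bound the indicator in Lemma~\ref{le:hash} by $e^{\lambda(d_H(\ub,\bar\ub)-k+g_N)}$. Since $\sum_ia(\bar u_i)=\sum_ia(u_i)$ on $\Ac$, we obtain
\begin{align*}
\EE\big[p_e(\xb,\Phi)^{1/\rho}\big]&\le c_\ell N\ell^{-k}e^{-\lambda(k-g_N)}\sum_{\bar\ub\in\Ac}\prod_{i=1}^Ne^{a(\bar u_i)-a(u_i)+\lambda\ind[\bar u_i\ne u_i]}K_s(u_i,\bar u_i)^{1/\rho}\\
&\le c_\ell N\ell^{-k}e^{-\lambda(k-g_N)}\prod_{u\in\Uc}S(u)^{N_u}=:b .
\end{align*}
The second step extends the sum to $\Uc^N$. Lemma~\ref{le:cover} gives $\varepsilon_n(Q_n)\le(2b)^\rho$. Inserting $k\log\ell=nR'+o(n)$, $g_N\le n\nu\gamma_\ell+o(n)$ and $N_u=n\nu\mu(u)+o(n)$ proves \eqref{eq:goal}.

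\section{Proof of Proposition~\ref{pr:ceiling}: Earlier Exponents}\label{sec:p2}

Write $Q=Q_\omega$. We may assume that $D(Q\|P_X)<\infty$. Let $(X,\bar X)$ have law $Q\times V$ on $\{0,1\}^2$, where $V(1|0)=\tau/(1-\omega)$ and $V(0|1)=\tau/\omega$. This pair is exchangeable, and for all $s\ge0$
\begin{equation}
H(\bar X|X)=\Psi(\omega,\tau)\ge R,\qquad\EE[-\log K_s(X,\bar X)]\le\tau\Delta.\label{eq:pair}
\end{equation}

\emph{Part 1.} Jensen's inequality and $\EE[a(\bar X)-a(X)]=0$ give
\[
\sum_xQ(x)\log\sum_{\bar x}e^{a(\bar x)-a(x)}K_s(x,\bar x)^{1/\rho}\ge\EE\bigg[\log\frac{K_s(X,\bar X)^{1/\rho}}{V(\bar X|X)}\bigg]\ge R-\frac{\tau\Delta}\rho .
\]
By \eqref{eq:gibbs}, the objective in \eqref{eq:ttex} is at most $U$.

In \eqref{eq:ttr}, the objective vanishes at $\rho=0$. For $0<\rho\le1$, restrict $x$ and $\bar x$ to $\{0,1\}$, and apply concavity of the $\rho$-th power with weights $V(\cdot|x)$. The argument of the logarithm is then at least
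\[
\EE\bigg[\frac{P_X(X)}{Q(X)}\,V(\bar X|X)^{-\rho}\,e^{\rho(a(\bar X)-a(X))}K_{s\rho}(X,\bar X)\bigg]\ge e^{\rho R-U},
\]
by Jensen's inequality and \eqref{eq:pair}. Thus $E^{\rm tt}_q(R)\le U$.

\emph{Part 2.} It suffices to show that $J\le\tau\Delta$ for every template for $Q$ when $\lambda=0$. By \eqref{eq:adm}, $\Uc\subseteq\{0,1\}^m$. Let $\Ks$ be the $2\times2$ matrix with diagonal entries $1$ and off-diagonal entries $e^{-\Delta/(2\rho)}$. Both $\Ks$ and $\Ks_m=\Ks^{\otimes m}$ are positive semidefinite.

After absorbing a sum of single-letter terms into $a$, we may replace $K_s(0,1)$ and $K_s(1,0)$ by their geometric mean, which is at least $e^{-\Delta/2}$. Replacing $K_s^{1/\rho}$ by $\Ks_m$ can then only increase $J$. We make this replacement.

Choose a positive vector $f$ with $f(x)(\Ks f)(x)=Q(x)$ for $x=0,1$. It exists by the intermediate value theorem in the ratio $f(1)/f(0)$, followed by scaling. Then $f^{\mathsf T}\Ks f=1$, and the Cauchy--Schwarz inequality gives $\varphi(x):=-\log(\Ks f)(x)\ge0$. The divergence of $Q\times V$ from the distribution $f(x)\Ks(x,\bar x)f(\bar x)$ is nonnegative. Written out, this says
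\begin{equation}
2\sum_xQ(x)\varphi(x)\le H(Q)-\Psi(\omega,\tau)+\tau\Delta/\rho.\label{eq:phi}
\end{equation}

On $\Uc$, define $b=e^a$, $b'=\mu/(\Ks_mb)$ and $v=\sqrt{bb'}$, all three vanishing elsewhere. The inequality $2v(u)v(\bar u)\le b(u)b'(\bar u)+b'(u)b(\bar u)$ gives $v^{\mathsf T}\Ks_mv\le b'^{\mathsf T}\Ks_mb=1$. By Cauchy--Schwarz for the form $\Ks_m$,
\[
\sum_uv(u)e^{-\sum_xn_x(u)\varphi(x)}=v^{\mathsf T}\Ks_mf^{\otimes m}\le1 .
\]
Since $S=(\Ks_mb)/b=\mu/v^2$ on $\Uc$, Jensen's inequality now yields
\[
H(\mu)-\sum_u\mu(u)\log S(u)=2\sum_u\mu(u)\log\frac{v(u)}{\mu(u)}\le2\sum_{u,x}\mu(u)n_x(u)\varphi(x).
\]
Multiply by $\nu$, and apply \eqref{eq:adm}, $\varphi\ge0$ and \eqref{eq:phi}. The result is $J\le\rho(R-\Psi(\omega,\tau))+\tau\Delta\le\tau\Delta$.

\emph{Part 3.} The exponent of \cite[Th.~2]{KW} is shown there to dominate that of \cite{OH}. It is the infimum of
\[
D(Q_{XY}\|P_{XY})+|R-H(X|Y)|^+
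\]
over the laws $Q_{XY}$ for which two quantities are at least $R$. The first is the logarithm of the chromatic number of the confusability graph. The second is the largest $H(\bar X|X)$ over couplings of $Q_X$ with itself that are supported on equal or confusable pairs. The letters $0$ and $1$ are confusable because $\Delta<\infty$. Since $R\le\Psi(\omega,\tau)\le\log2$, both conditions hold when $Q_X=Q$.

Given $(X,\bar X)$, draw $Y$ from the law proportional to $\sqrt{W(\cdot|X)W(\cdot|\bar X)}$. By exchangeability, the mean divergence of this law from $W(\cdot|X)$ is the mean Bhattacharyya distance, which is $\tau\Delta$. Hence the law $Q_{XY}$ of $(X,Y)$ satisfies
\[
D(Q_{XY}\|P_{XY})+I(\bar X;Y|X)=U .
\]
Finally, $R-H(X|Y)\le H(\bar X|X)-H(\bar X|Y)\le I(\bar X;Y|X)$. The infimum is therefore at most $U$.

\section{Proof of Theorem~\ref{th:strict}}\label{sec:p3}

We evaluate $J$ for two templates. The second is the inner code used in \cite{EZ,ZE}.

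\begin{lemma}\label{le:two}
Let $\Delta<\infty$. If $\rho\ge1$ and $A,B>0$ satisfy $AB=e^{-\Delta/\rho}$, then for $0\le\omega\le1$
\begin{equation}
F(Q_\omega,R)\ge\rho\big[R-(1-\omega)\log(1+A)-\omega\log(1+B)\big].\label{eq:B1}
\end{equation}
For every real $\varrho\ge1$ and $0\le\omega\le1/\ell$,
\begin{equation}
F(Q_\omega,R)\ge\omega\Delta-\varrho\big(h(\omega)-R\big)-\omega\Big[(\varrho-1)\Gamma_\ell+\log\Big(1-\frac1\ell+e^\Delta\ell^{-\varrho}\Big)\Big].\label{eq:B2}
\end{equation}
\end{lemma}
\begin{proof}
In both cases, let $s$ run through values for which $K_s(0,1)K_s(1,0)\to e^{-\Delta}$.

For \eqref{eq:B1}, take $m=1$, $\mu=Q_\omega$, $\nu=1$ and $\lambda=0$. Choose $a$ so that $e^{a(1)-a(0)}K_s(0,1)^{1/\rho}=A$. The other off-diagonal term then tends to $B$.

For \eqref{eq:B2} with $\omega>0$, take $m=\ell$ and $\nu=\omega$, and let $\mu$ be uniform on the $\ell$ binary words of weight one. Condition \eqref{eq:adm} holds because $\omega\ell\le1$, and $R'=R-h(\omega)+\omega\log\ell$. Distinct words satisfy $K_s(u,\bar u)=K_s(0,1)K_s(1,0)$. With $\rho=1$, $a=0$ and $\lambda=(\varrho-1)\log\ell$, the limit of $J$ is
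\[
\varrho R'-\omega(\varrho-1)\Gamma_\ell-\omega\log\big(1+(\ell-1)\ell^{\varrho-1}e^{-\Delta}\big),
\]
which equals the right side of \eqref{eq:B2}. For $\omega=0$, the first template gives $J=\rho R$ for every $\rho\ge1$, so $F(Q_0,R)=\infty$.
\end{proof}

Let $\omega=1/529$ and $\tau=8\omega/9$, and set
\[
A=\frac\tau{1-\omega-\tau}=\frac1{593},\qquad B=\frac\tau{\omega-\tau}=8,\qquad\rho=\frac\Delta{\log(593/8)}>1 .
\]
Choose the rate
\begin{equation}
R_0=\Psi(\omega,\tau)=(1-\omega)\log(1+A)+\omega\log(1+B)-\tau\log(AB),\label{eq:R0}
\end{equation}
and the source $P_X=Q_\pi$, where $\pi$ is defined by
\[
\frac{\omega(1-\pi)}{(1-\omega)\pi}=\Big(\frac{1+B}{1+A}\Big)^\rho .
\]
Only the distributions $Q_{\omega'}$, $0\le\omega'\le1$, have finite divergence from $P_X$. For these,
\begin{align*}
D(\omega'\|\pi)&=D(\omega\|\pi)+D(\omega'\|\omega)+\rho(\omega'-\omega)\log\frac{1+B}{1+A},\\
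F(Q_{\omega'},R_0)&\ge\tau\Delta-\rho(\omega'-\omega)\log\frac{1+B}{1+A},
\end{align*}
where the second line uses \eqref{eq:B1} and \eqref{eq:R0}. The objective in \eqref{eq:ag} is thus at least $U(\omega,\tau)+D(\omega'\|\omega)$. This exceeds $U(\omega,\tau)$ unless $\omega'=\omega$.

At $\omega'=\omega$, use \eqref{eq:B2} with $\ell=529=23^2$ and $\varrho=(\Delta+\log9)/\log529>1$, so that $e^\Delta\ell^{-\varrho}=1/9$. To within $10^{-6}$,
\[
529R_0=6.914199,\quad529h(\omega)=7.270043,\quad\log529=6.270988,\quad\Gamma_{529}=0.285045 .
\]
It follows that
\[
\frac{529(h(\omega)-R_0)+\Gamma_{529}}{\log529}<0.10221 .
\]
Since also $\log(10/9-1/529)<0.10366$, we get
\begin{align*}
529\big(F(Q_\omega,R_0)-\tau\Delta\big)&\ge\frac\Delta9-0.10221(\Delta+\log9)+0.28504-0.10366\\
&\ge0.0089\,\Delta-0.0432>0
\end{align*}
for $\Delta\ge5$. The minimum in \eqref{eq:ag} is attained, so $E^{\rm ag}_{q,\rm ex}(R_0)>U(\omega,\tau)$.

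By Section~\ref{sec:p1}, the left side is lower semicontinuous in $(P_X,R)$. The right side is continuous in $P_X$ near $Q_\pi$. The strict inequality therefore holds in a neighborhood of $(Q_\pi,R_0)$. The pairs in its interior with $P_X$ of full support and $R<R_0$ form the required open set.

\section{Proof of Proposition~\ref{pr:closed} and Theorem~\ref{th:sparse}}\label{sec:p4}

\subsection{Lower bounds in Proposition~\ref{pr:closed}}

With the parameters in \eqref{eq:par}, every $\omega\in[0,1]$ satisfies
\begin{align}
D(\omega\|\pi)&=D(w\|\pi)+D(\omega\|w)-(\omega-w)\log\theta,\label{eq:id1}\\
h(\omega)&=h(w)+(\omega-w)\Lambda-D(\omega\|w).\label{eq:id2}
\end{align}
Since $\varrho\Lambda=\Delta-\log\theta$, these combine to give
\begin{equation}
D(\omega\|\pi)+\omega\Delta-\varrho\big(h(\omega)-R\big)=\bar E+(1+\varrho)D(\omega\|w).\label{eq:id3}
\end{equation}
We also use the following consequence of \eqref{eq:gibbs}:
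\begin{equation}
\min_\omega\{D(\omega\|w)-z\omega\}=-\log(1-w+we^z)\ge-w(e^z-1).\label{eq:tilt}
\end{equation}

Apply \eqref{eq:B1} with $\rho=\varrho$, $A=e^{-\Lambda}$ and $B=e^{\Lambda-\Delta/\varrho}=1/\xi$. Here
\[
\log(1+A)=-\log(1-w),\qquad\log(1+B)\le-\log w-\Delta/\varrho+\log(1+\xi).
\]
The right side of \eqref{eq:B1} is therefore at least
\[
\omega\Delta-\varrho(h(\omega)-R)-\varrho D(\omega\|w)-\varrho\omega\log(1+\xi).
\]
By \eqref{eq:id3}, its sum with $D(\omega\|\pi)$ is at least
\begin{equation}
\bar E+D(\omega\|w)-\varrho\omega\log(1+\xi).\label{eq:outer}
\end{equation}
By \eqref{eq:gibbs}, the minimum of that sum over $\omega$ is the limiting objective of \eqref{eq:ttex} for the same parameters. So \eqref{eq:tilt} gives the first inequality in \eqref{eq:c1}. The second follows from Theorem~\ref{th:main}.

To prove \eqref{eq:c2}, first let $\omega\ge1/\ell$. The function $z-1-\log z$ decreases on $(0,1]$, and $w/\omega\le\ell w\le1$. Hence
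\[
D(\omega\|w)\ge\omega\log\frac\omega w-\omega+w\ge\omega\big(\ell w-1-\log(\ell w)\big),
\]
and by hypothesis \eqref{eq:outer} is at least $\bar E$. For $\omega\le1/\ell$, \eqref{eq:B2} and \eqref{eq:id3} give
\[
D(\omega\|\pi)+F(Q_\omega,R)\ge\bar E+(1+\varrho)D(\omega\|w)-c\,\omega .
\]
Applying \eqref{eq:tilt} with $z=c/(1+\varrho)$ completes the proof of \eqref{eq:c2}.

\subsection{Upper bounds in Proposition~\ref{pr:closed}}

Fix $\omega\in(w,\frac12)$, and let $\Tc$ be the set of words of weight $\lfloor n\omega\rfloor$. Given any code, pair off the members of $\Tc$ within each bin. At most $e^{nR}=o(|\Tc|)$ words are left over. Two paired words $\xb,\bxb$ differ in $2t$ positions, with $1\le t\le n\omega$.

Given $\Xb=\xb$, the probability that $q(\bxb,\Yb)\ge q(\xb,\Yb)$ is $p_t=\PP[Z_1+\dots+Z_t\ge0]$. The $Z_i$ are independent copies of
\[
Z=\log\frac{q(1,Y)}{q(0,Y)}+\log\frac{q(0,Y')}{q(1,Y')},
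\]
where $Y\sim W(\cdot|0)$ and $Y'\sim W(\cdot|1)$ are independent. Chernoff's theorem \cite{Che} states that $\frac1t\log p_t\to\log\inf_{s>0}\EE[e^{sZ}]$, and this limit equals $-\Delta$. If $Z$ can be $-\infty$, apply the theorem after conditioning on all the $Z_i$ being finite.

Since $\Delta<\infty$, we have $\PP[Z\ge0]>0$, so every $p_t$ is positive. Hence $p_t\ge e^{-n\omega\Delta-o(n)}$ uniformly in $t\le n\omega$, and
\[
p_e\ge e^{-n(D(\omega\|\pi)+\omega\Delta)-o(n)} .
\]
Letting $\omega\downarrow w$ gives $E_q^\star(R)\le\bar E$.

For an arbitrary decoder, the conditional error probabilities of a pair sum to at least $\sum_{\yb}\min\{W^n(\yb|\xb),W^n(\yb|\bxb)\}$. This is at least the value of $p_t$ for $q=W$. The same argument then gives $E^\star(R)\le\bar E$.

\subsection{Asymptotics}

In the sparse regime, $\varrho\to\alpha+\beta>1$ and $\xi=w^{\alpha/(\alpha+\beta)+o(1)}\to0$. Because $\alpha/(\alpha+\beta)<\min\{\alpha,\frac12\}$,
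\begin{equation}
\pi+w^{3/2}\Lambda=o(w\xi).\label{eq:small}
\end{equation}

Fix $v\in(0,1)$. By the prime number theorem, we can choose $\ell$ with $\ell w\to v$. The conditions for \eqref{eq:c2} then hold for small $w$. We have $\Gamma_\ell=O(\sqrt w\,\Lambda)$, $e^\Delta=\theta e^{\varrho\Lambda}\le\theta w^{-\varrho}$ and $w\theta\le\pi$. Thus $c\to0$ and
\begin{equation}
E^{\rm ag}_q(R)\ge\bar E-\big(v^{-(\alpha+\beta)}+o(1)\big)\pi-O\big(w^{3/2}\Lambda\big).\label{eq:aglow}
\end{equation}
Also $E^{\rm ag}_q\le E_q^\star\le\bar E$, and $E_q^\star\le E^\star\le\bar E$ for $q=W$. In view of \eqref{eq:small}, Theorem~\ref{th:sparse} follows once we show that
\begin{equation}
E^{\rm tt}_q(R)=\bar E-(1+o(1))\varrho w\xi.\label{eq:ttasy}
\end{equation}

The lower bound in \eqref{eq:ttasy} comes from \eqref{eq:c1}. For the upper bound, fix $\eta\in(0,1)$ and put
\[
\sigma=w\xi,\qquad\delta=\frac{\sigma(1-\eta-\log\xi)}\Lambda=O(\sigma),\qquad\tau=w-\delta,\qquad\omega=\tau+\sigma .
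\]
Taylor expansion and \eqref{eq:id2} give
\begin{align*}
\omega h(\tau/\omega)&=\sigma\log\frac\omega\sigma+\tau\log\Big(1+\frac\sigma\tau\Big)=\sigma(1-\log\xi)+O(\sigma\xi),\\
(1-\omega)h\Big(\frac\tau{1-\omega}\Big)&=h(\tau)+O(w^2)=h(w)-\delta\Lambda+O(\sigma\xi+w^2).
\end{align*}
Since $w^2=o(\sigma)$, we find $\Psi(\omega,\tau)=R+\eta\sigma+o(\sigma)>R$ for small $w$. Proposition~\ref{pr:ceiling} and \eqref{eq:id1} now give
\begin{align*}
E^{\rm tt}_q(R)&\le\bar E+D(\omega\|w)-(\sigma-\delta)\log\theta-\delta\Delta\\
&=\bar E+O(\sigma\xi)-\varrho\sigma\log\xi-\varrho\delta\Lambda=\bar E-(1-\eta)\varrho\sigma+o(\sigma).
\end{align*}
As $\eta$ is arbitrary, \eqref{eq:ttasy} follows.

\section{Proof of Theorem~\ref{th:bsc}}\label{sec:p5}

When $\alpha<\frac12$, we have $w^{3/2}\Lambda=o(\pi)$. Letting $v\uparrow1$ in \eqref{eq:aglow} gives $E^{\rm ag}_q(R)\ge\bar E-(1+o(1))\pi$. It remains to prove that $E^\star(R)\le\bar E-(1+o(1))\pi$.

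After relabelling the outputs if necessary, the crossover probability satisfies $\epsilon<\frac12$. We may assume maximum a posteriori decoding, since it is optimal. Fix a small $w$ and put
\[
\tau=w(1+2\pi),\qquad\omega=\tau+\pi,\qquad k=\lfloor n\omega\rfloor,\qquad j=\lfloor n\pi\rfloor,\qquad M=e^{nR}.
\]
Identify binary words with their supports, and let $\Tc$ be the set of words of weight $k$. Terms $o(n)$ below refer to this fixed $w$.

\emph{Pairwise events.} Let $\xb\ne\bxb$ be members of $\Tc$ in the same bin, and let $t=k-|\xb\cap\bxb|$. Given $\Xb=\xb$, let $\Ec(\bxb)$ be the event that the channel flips exactly $\lceil t/2\rceil$ positions of $\bxb\setminus\xb$ and exactly $\lfloor t/2\rfloor+1$ positions of $\xb\setminus\bxb$. On this event $\bxb$ has a strictly larger posterior probability than $\xb$, so the decoder errs. Uniformly in $t$,
\begin{equation}
\PP[\Ec(\bxb)]=\binom t{\lceil t/2\rceil}\binom t{\lfloor t/2\rfloor+1}\epsilon^{t+1}(1-\epsilon)^{t-1}\ge e^{-t\Delta-o(n)}.\label{eq:event}
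\end{equation}

Call $\xb\in\Tc$ \emph{crowded} if another member of $\Tc$ in its bin meets it in more than $k/10$ positions. If at least half of $\Tc$ is crowded, then \eqref{eq:event} gives
\[
-\frac1n\log p_e\le D(\omega\|\pi)+0.9\,\omega\Delta+\frac{o(n)}n .
\]
By \eqref{eq:id1}, $D(\omega\|\pi)+0.9\,\omega\Delta=\bar E-0.1\,w\Delta+O(\pi\Lambda)$. This is less than $\bar E-\pi$ for small $w$. We may therefore assume that the set $\Tc'$ of words that are not crowded has size at least $|\Tc|/2$.

\emph{The events are nearly disjoint.} Split the part of each bin that lies in $\Tc'$ into \emph{cells} of size at most $\lceil|\Tc|/M\rceil$, using at most $2M$ cells in total. By \eqref{eq:id2} and $\omega-w\le2\pi$, each cell has size at most $e^{2n\pi\Lambda+o(n)}$.

Let $\xb,\bxb,\tilde\xb$ be distinct words of one cell. The event $\Ec(\tilde\xb)$ requires at least $0.45k$ flips in $\tilde\xb\setminus\xb$, and at most $k/10$ of these positions lie in $\bxb$. It therefore requires at least $k/3$ flips in $\tilde\xb\setminus(\xb\cup\bxb)$. The flips in that set are independent of $\Ec(\bxb)$. Since $\epsilon\le e^{-\Delta}$,
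\[
\PP[\Ec(\tilde\xb)\mid\Ec(\bxb)]\le2^ke^{-k\Delta/3}.
\]
For small $w$ we have $\omega(\Delta/3-\log2)>2\pi\Lambda$. The sum of these conditional probabilities over $\tilde\xb$ is then at most $\frac12$ for large $n$. Bonferroni's inequality and \eqref{eq:event} give
\begin{equation}
p_e\ge\frac{P_X^n(\Tc)}{|\Tc|}\,e^{-k\Delta-o(n)}\sum_{(\xb,\bxb)}e^{\Delta|\xb\cap\bxb|},\label{eq:bonf}
\end{equation}
where the sum runs over ordered pairs of distinct words in a common cell.

\emph{Counting overlaps.} For a cell $\mathcal C$ and a set $\mathcal J$ of $j$ coordinates, let $N_{\mathcal C,\mathcal J}$ count the words of $\mathcal C$ that contain $\mathcal J$. Since $z(z-1)\ge z-1$ for all $z$,
\[
\sum_{(\xb,\bxb)}\binom{|\xb\cap\bxb|}j=\sum_{\mathcal C,\mathcal J}N_{\mathcal C,\mathcal J}(N_{\mathcal C,\mathcal J}-1)\ge\frac{|\Tc|}2\binom kj-2M\binom nj .
\]
Now $|\Tc|\binom kj=\binom nj\binom{n-j}{k-j}$. The exponential growth rate of $\binom{n-j}{k-j}$ is
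\[
(1-\pi)h\Big(\frac\tau{1-\pi}\Big)\ge(1-\pi)h(\tau)=h(w)+(1+o(1))\pi w\Lambda,
\]
which exceeds $R$ for small $w$. So for large $n$ the preceding sum is at least $\frac14|\Tc|\binom kj$.

By the binomial theorem, $e^{\Delta i}\ge\binom ij(e^\Delta-1)^j$ for every integer $i\ge0$. Using this in \eqref{eq:bonf} gives
\[
-\frac1n\log p_e\le D(\omega\|\pi)+\tau\Delta-\pi\log(1-e^{-\Delta})-\omega h(\pi/\omega)+\frac{o(n)}n .
\]
Let $n\to\infty$ and then $w\downarrow0$. By \eqref{eq:id1} and Taylor expansion,
\begin{align*}
D(\omega\|\pi)&=D(w\|\pi)+\pi\log(w/\pi)+o(\pi),&\tau\Delta&=w\Delta+o(\pi),\\
\omega h(\pi/\omega)&=\pi\log(w/\pi)+\pi+o(\pi),&\pi\log(1-e^{-\Delta})&=o(\pi).
\end{align*}
Therefore $E^\star(R)\le\bar E-\pi+o(\pi)$, which completes the proof.

\end{document}
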